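# The Price of Guessing Pseudo-Rewards in the MAXQ Value Function Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

In the MAXQ method, each subtask is given a pseudo-reward, which is the programmer's guess at the values of the states in which the subtask can end. With correct guesses, a recursively optimal policy is hierarchically optimal. This paper asks how good the guesses must be, and it answers the question exactly. Suppose that their errors vary by at most $\delta$ and that an episode makes at most $m$ subtask calls, nested at most $d$ deep. The worst-case loss of a recursively optimal policy is then $\delta\sum_{j=1}^{d}\binom mj$, which is exponential in the depth. Paying a bonus of $\delta$ for every call reduces the worst-case loss to $\delta m$ at every depth and leaves the subtasks context-free. The paper then presents an online, model-free algorithm, MAXQ-B, that learns all levels at once under state abstraction. With $n$ table entries, its regret against the hierarchically optimal policy over $T$ episodes is $(1+\varepsilon)\delta mT+\tilde O(\sqrt{nT}+n)$. The hidden factors are polynomial in the horizon, $m$, the reward scale, and $1/\varepsilon$, and they do not involve the number of states. No learner with a cost polynomial in these quantities can improve on $\delta m$. Finally, the paper proves that every bottom-up method that is exact for correct guesses suffers the exponential loss for incorrect ones.

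## 1 Introduction

A hierarchy is useful because its parts can be solved separately. The MAXQ method (Dietterich, 2000) separates them by means of pseudo-rewards. A subtask is told how desirable each of its terminal states is, and it is told nothing else about its callers. It can then be shared, and it can ignore most of the state. The resulting policy is called recursively optimal. Dietterich observed that this policy is also hierarchically optimal when the pseudo-rewards equal the true values of the terminal states.

A programmer will rarely know those values. Moreover, a shared subtask generally has no correct pseudo-reward, because its callers value its terminal states differently. What matters in practice is therefore the effect of a guess that is nearly right.

For a single layer of subtasks, the known results are reassuring. Hauskrecht, Meuleau, Kaelbling, Dean, and Boutilier (1998, Theorem 1) proved that guesses within $\epsilon$ of the optimal values lose at most $2\epsilon\gamma/(1-\gamma)$ under discount factor $\gamma$. Wen et al. (2020) give a related bound for episodic problems. Other work improves the guesses by iteration (Dean & Lin, 1995), keeps several of them (Parr, 1998), or replaces them with values that depend on the caller (Andre & Russell, 2002; Marthi, Russell, & Andre, 2006). We know of no work that determines the effect of guessing errors when subtasks call other subtasks. Four issues arise.

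The first is how the errors combine. One might expect each call to contribute its own error, for a total of $\delta m$. In fact a subtask also reacts to errors that would occur in calls it decides *not* to make, and its parent reacts to that reaction. With 100 calls and four layers of subtasks, the worst case is $4{,}087{,}975\,\delta$.

The second issue is whether this is the price of being context-free. It is not. If every call earns a bonus $\lambda\ge0$, the worst-case loss is exactly

$$\lambda m+(\delta-\lambda)^+\sum_{j=1}^d\binom mj,$$

which equals $\delta m$ at $\lambda=\delta$.

The third issue is learning. A parent's problem changes whenever one of its children learns something. R-MAXQ (Jong & Stone, 2008) handles deep hierarchies, but its target is approximate recursive optimality, which is subject to the loss above. Drappo, Metelli, and Restelli (2024) and Jonsson, Kaufmann, Tedeschi, and Steccanella (2026) give guarantees for learning two levels simultaneously. The latter, whose assumptions are weaker, require nearly optimal subtask policies to have nearly the same distribution of terminal states. As they note, this excludes a subtask with two exits worth 1 and 0.99. Our algorithm assumes accurate guesses instead. It allows any depth, competes with the hierarchically optimal policy, and pays only for the entries of the abstract MAXQ tables.

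The fourth issue is whether one can do better. We show that $\delta m$ is a barrier for all efficient learners, and that a bottom-up method can be robust only by giving up exactness.

Section 2 fixes notation. Section 3 determines the worst-case loss. Section 4 presents the learning algorithm and the matching lower bound, and Section 5 discusses the tradeoff between exactness and robustness.

## 2 Formal Definitions

### 2.1 Task Graphs and Their Execution

We consider a finite, undiscounted, episodic MDP with start distribution $P_0$. A *task graph* is a finite directed acyclic graph with root $0$ whose leaves are primitive actions. Each composite node $i$ has active states, terminal states, and a pseudo-reward $\tilde R_i$ on its terminal states. In each active state $s$ it has a nonempty set $A_i(s)$ of available children, and an available composite child is active in $s$. We set $\tilde R_0=0$, and $\tilde R_a=0$ for primitive $a$.

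Execution is by call and return. A chosen child runs until it terminates, and the episode ends when the root terminates. A *step* is the execution of a primitive action. A *call* is the invocation of a composite node other than the root. A *run* is any execution that has positive probability under some sequence of choices. We assume that every run has at most $H$ steps and at most $m$ calls, nested at most $d$ deep, where $1\le d\le m$.

A *position* $(i,s)$ consists of a composite node and a state in which that node has control in some run. We write $\mathrm{Ex}(i,s)$ for its set of *exits*, the states in which $i$ can go on to terminate. If $s$ is terminal for $i$, then $\mathrm{Ex}(i,s)=\{s\}$. Induction on positions will mean induction on the largest number of steps and calls that can occur before $i$ terminates.

A *hierarchical policy* $\pi$ chooses a child $\pi_i(s)$ at each active position. Its expected return from start state $s$ is $V^\pi(s)$. It is *recursively optimal* if each $\pi_i$ maximizes the expected reward collected until $i$ terminates plus $\tilde R_i$ at the exit, given the policies of the descendants of $i$.

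Let $V^*(s,K)$ be the largest expected future reward from state $s$ with call stack $K$, when every choice may depend on the entire history. We write $K\cdot i$ for $K$ with $i$ pushed on top. If $s$ is terminal for $i$, then $V^*(s,K\cdot i)=V^*(s,K)$, and the empty stack has value zero.

Let $V^*(s)$ be the value when the stack holds only the root. This is the *hierarchically optimal* value in its strongest sense, since a shared subtask may behave differently for different callers. The *loss* of $\pi$ is $V^*(s)-V^\pi(s)$. In all of our lower bounds, $V^*$ is attained by an ordinary hierarchical policy.

### 2.2 Accuracy of Pseudo-Rewards

**Definition 1.** The pseudo-rewards are *$\delta$-accurate* if, whenever a run can be in state $s$ with stack $K\cdot i$, the error

$$V^*(s',K)-\tilde R_i(s')$$

varies by at most $\delta$ as $s'$ ranges over $\mathrm{Ex}(i,s)$.

Guesses within $\delta/2$ of the true values are $\delta$-accurate. The definition asks for less, because an error common to all exits is free and may differ between callers. A call with one possible exit satisfies the condition with $\delta=0$.

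## 3 The Cost of an Inaccurate Guess

Let $\Phi(t,h)=\sum_{j=1}^h\binom tj$, so that $\Phi(0,h)=\Phi(t,0)=0$. For $t,h\ge1$, Pascal's rule gives

$$\Phi(t,h)=1+\Phi(t-1,h-1)+\Phi(t-1,h)=\sum_{u=0}^{t-1}\bigl[1+\Phi(u,h-1)\bigr].\tag{1}$$

### 3.1 A Motivating Example

Consider a search in which each subtask can either quit or keep delegating to a subordinate. The task graph is a chain $\mathsf{Search}_d,\dots,\mathsf{Search}_0$, with $\mathsf{Search}_d$ as the root. The states are $\mathsf{Done}$, $\mathsf{Start}(h,t)$, and $\mathsf{Failed}(h,t)$ for $0\le h<d$ and $0\le t<m$. Here $t$ is a budget of further calls. A $\mathsf{Start}$ state with a negative argument means $\mathsf{Done}$. All actions are deterministic.

- In $\mathsf{Start}(h,t)$, the node $\mathsf{Search}_{h+1}$ must call $\mathsf{Search}_h$.
- In that state, $\mathsf{Search}_h$ has two primitive actions. $\mathsf{Persist}$ is free and leads to $\mathsf{Start}(h-1,t-1)$. $\mathsf{Quit}$ costs $c(h,t)$ and leads to $\mathsf{Failed}(h,t)$.
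- $\mathsf{Failed}(h,t)$ is terminal for $\mathsf{Search}_h$. Its parent must then execute $\mathsf{Recover}$, which costs $\delta$ and leads to $\mathsf{Start}(h,t-1)$.
- $\mathsf{Done}$ is terminal for every node.

The episode begins in $\mathsf{Start}(d-1,m-1)$. It has at most $m$ calls and $2m$ steps. All pseudo-rewards are zero.

Suppose that $c(h,t)+\delta\ge0$. Then always persisting is optimal and has value zero. The two exits of a call are worth $0$ and $-\delta$, so the pseudo-rewards are $\delta$-accurate. The programmer has overlooked only the cost of recovering from a failure.

Fix $\eta\in(0,\delta]$ and let

$$c(h,t)=(\delta-\eta)\Phi(t,h)-\eta.\tag{2}$$

The subtask $\mathsf{Search}_0$ gains $\eta$ by quitting, so it quits. If $\mathsf{Search}_{h-1}$ always quits, then by (1) the cost to $\mathsf{Search}_h$ of persisting is

$$\sum_{u<t}\bigl[c(h-1,u)+\delta\bigr]=(\delta-\eta)\Phi(t,h)=c(h,t)+\eta .$$

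Hence $\mathsf{Search}_h$ quits as well. The recursively optimal policy is unique, and the same sum shows that it loses $(\delta-\eta)\Phi(m,d)$.

This policy never invokes anything below the root's child. The child pays heavily to avoid subordinates who would have paid to avoid theirs. Kleinberg and Oren (2014) found a loosely analogous exponential loss for planners with a bias toward the present.

### 3.2 Definitions

The example suggests that inaccurate guesses make a hierarchy too reluctant to delegate. We therefore reward delegation.

**Definition 2.** A hierarchical policy is *$\lambda$-optimal* if it is recursively optimal when every call earns an additional reward $\lambda$, the *call bonus*. Like an ordinary reward, the bonus is counted by the caller and by all of the caller's ancestors.

This amounts to replacing the MAXQ equation $Q(i,s,a)=V(a,s)+C(i,s,a)$ by $Q(i,s,a)=\lambda+V(a,s)+C(i,s,a)$ for composite $a$. Each subtask is still solved without reference to its callers. The loss is always measured in true reward, without the bonus.

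For a $\lambda$-optimal policy $\pi$, let $J(i,s)$ be the expected sum of the rewards, the bonuses, and the final $\tilde R_i$ in a run of $i$ from $s$. At terminal states, $J(i,s)=\tilde R_i(s)$. Otherwise,

$$J(i,s)=\max_{a\in A_i(s)}\begin{cases}E\,[r+J(i,s')]&a\text{ primitive},\\ \lambda+J(a,s)+E^\pi[J(i,s')-\tilde R_a(s')]&a\text{ composite},\end{cases}\tag{3}$$

where $s'$ is the state in which $a$ ends. Our main tool replaces the last expectation by a minimum, which removes all dependence on the policy of the child.

**Definition 3.** Fix a nonempty set $X(a,s)\subseteq\mathrm{Ex}(a,s)$ for each position. The *guarded value function* is $G_\lambda(i,s)=\tilde R_i(s)$ at terminal states, and otherwise

$$G_\lambda(i,s)=\max_{a\in A_i(s)}\begin{cases}E\,[r+G_\lambda(i,s')]&a\text{ primitive},\\ \lambda+G_\lambda(a,s)+\displaystyle\min_{s'\in X(a,s)}[G_\lambda(i,s')-\tilde R_a(s')]&a\text{ composite}.\end{cases}\tag{4}$$

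Jothimurugan, Bastani, and Alur (2021) also take extremes over the states of a subgoal region, in order to bound the values of fixed options. Here the minimum is offset by the bonus, and the result is a context-free *upper* bound on the hierarchically optimal value.

Let $U(i,s)$ be the largest expected value of the reward plus the final $\tilde R_i$ in a run of $i$ from $s$, when $i$ and its descendants may all choose freely.

**Lemma 1.** *If the pseudo-rewards are $\delta$-accurate and $\lambda\ge\delta$, then for any choice of the sets $X$,*

$$G_\lambda(0,s)\ge V^*(s)\qquad\text{and}\qquad G_\lambda(i,s)\ge U(i,s)-\delta\ \text{ at every position.}$$

**Proof:** Write $G=G_\lambda$. We prove by induction on positions that, whenever a run can be in $s$ with stack $K\cdot i$,

$$V^*(s,K\cdot i)\le G(i,s)+g,\qquad\text{where } g=\max_{s'\in\mathrm{Ex}(i,s)}[V^*(s',K)-\tilde R_i(s')].\tag{5}$$

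At a terminal state this is an equality. Otherwise, let $a$ be an optimal first choice. Every state $s'$ in which $a$ can end has $\mathrm{Ex}(i,s')\subseteq\mathrm{Ex}(i,s)$. By induction, therefore, $V^*(s',K\cdot i)\le G(i,s')+g$.

If $a$ is primitive, adding the reward and taking expectations gives (5). If $a$ is composite, we apply the inductive hypothesis at $(a,s)$ and then Definition 1:

$$\begin{aligned}V^*(s,K\cdot i)=V^*(s,K\cdot i\cdot a)&\le G(a,s)+\max_{s'\in\mathrm{Ex}(a,s)}[V^*(s',K\cdot i)-\tilde R_a(s')]\\&\le G(a,s)+\delta+\min_{s'\in X(a,s)}[V^*(s',K\cdot i)-\tilde R_a(s')]\\&\le G(a,s)+\lambda+\min_{s'\in X(a,s)}[G(i,s')-\tilde R_a(s')]+g\\&\le G(i,s)+g.\end{aligned}$$

At the root $g=0$, which gives the first claim. For the second, behave so as to attain $U(i,s)$, and behave optimally after $i$ terminates. The error at every exit is at least $g-\delta$, so $V^*(s,K\cdot i)\ge U(i,s)+g-\delta$. Now apply (5). **Q.E.D.**

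### 3.3 The Worst-Case Loss

We write $x^+=\max(x,0)$.

**Theorem 1.** *Let the pseudo-rewards be $\delta$-accurate, and let $\lambda$ be any real number. From every start state, every $\lambda$-optimal policy has loss at most*

$$\lambda^+m+(\delta-\lambda)^+\,\Phi(m,d).$$

*For all $m$, $d$, $\delta$, and $\lambda$, some $\lambda$-optimal policy in some deterministic MDP attains this bound. In particular, the worst-case loss is $\delta\,\Phi(m,d)$ under recursive optimality, and it is $\delta m$ with call bonus $\lambda=\delta$.*

**Proof:** Let $\kappa=(\delta-\lambda)^+$, take $X=\mathrm{Ex}$, and write $G=G_{\lambda+\kappa}$. Since $\lambda+\kappa\ge\delta$, Lemma 1 applies to $G$. Let $\Delta=G-J$.

We claim that if the runs of $i$ from $s$ make at most $t$ calls, nested at most $h$ deep, then $\Delta(i,s)\le\kappa\Phi(t,h)$. The proof is by induction on positions. At terminal states $\Delta=0$. Otherwise, take the child $a$ that attains the maximum in (4), and bound $J$ from below by using the same child in (3).

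If $a$ is primitive, then $\Delta(i,s)\le E\,\Delta(i,s')\le\kappa\Phi(t,h)$. If $a$ is composite, the minimum in (4) is at most the expectation under $\pi$, and so

$$\Delta(i,s)\le\kappa+\Delta(a,s)+E^\pi\Delta(i,s')\le\kappa\bigl[1+\Phi(t-1,h-1)+\Phi(t-1,h)\bigr].$$

By (1), this proves the claim. At the root we obtain

$$V^*(s)\le G(0,s)\le J(0,s)+\kappa\Phi(m,d)=V^\pi(s)+\lambda E^\pi[\text{number of calls}]+\kappa\Phi(m,d),$$

which gives the upper bound.

For tightness, first suppose that $\lambda\le\delta$. Use the search domain with $c(h,t)=\kappa\Phi(t,h)$. For $h=0$, both actions are free. If $\mathsf{Search}_{h-1}$ always quits, then the cost to $\mathsf{Search}_h$ of persisting, net of bonuses, is

$$\sum_{u<t}[c(h-1,u)+\delta-\lambda]=\kappa\Phi(t,h)=c(h,t).$$

Always quitting is therefore $\lambda$-optimal. Its true cost is $\lambda m+\kappa\Phi(m,d)$, which settles the case $0\le\lambda\le\delta$.

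If $\lambda<0$, add an initial state in which the root may either enter the search domain for free or end the episode at cost $\kappa\Phi(m,d)$. The two choices tie, and the second has the required loss.

If $\lambda>\delta$, let the root choose between ending the episode for free and making $m$ calls to a one-step subtask that has a single exit and costs $\lambda$. Again the choices tie, and the second loses $\lambda m$. **Q.E.D.**

When $d=m$, the theorem contrasts $(2^m-1)\delta$ with $m\delta$. Section 3.1 shows that the exponential loss does not depend on ties.

Nor does it depend on the absence of discounting. Remove the budget $t$ from the search domain, and set $c_0=0$ and $c_h=\gamma(c_{h-1}+\gamma\delta)/(1-\gamma^2)$, which is the discounted cost of persisting when the child always quits. Always quitting is then recursively optimal. It loses

$$\frac{c_{d-1}+\gamma\delta}{1-\gamma^2}\ \ge\ \delta\left(\frac{\gamma}{1-\gamma^2}\right)^d.$$

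Thus the bound of Hauskrecht et al. has no extension that is polynomial in the depth.

Programmers often give unwanted exits a large penalty that is not meant to be accurate. Our upper bounds cover this practice, because they use accuracy only through Lemma 1. Let $U(i,s,a)$ be defined like $U(i,s)$, but with first choice $a$. Suppose that every available composite $a$ satisfies

$$U(i,s,a)\le\delta+U(a,s)+\min_{s'\in\mathrm{Ex}(a,s)}[U(i,s')-\tilde R_a(s')].$$

Induction with (4) then gives $G_\lambda\ge U$ for $\lambda\ge\delta$, which implies both conclusions of Lemma 1. The condition holds with $\delta=0$ if the best way for $i$ to execute $a$ ends surely in one goal state, and the penalties are large enough that this state attains the minimum.

## 4 A Learning Algorithm for the Guarded Decomposition

The minimum in (4) has a second benefit. Every observed exit gives an upper bound on it, however poorly the child was behaving at the time. A parent therefore never has to discard what it learned while its children were still learning.

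### 4.1 State Abstraction

Each composite node $i$ has an abstraction function $\chi_i$. A hierarchical policy is *abstract* if $\pi_i(s)$ depends only on $\chi_i(s)$. We call the entries of the MAXQ tables *cells*.

A primitive action $a$ in state $s$ has a *leaf cell* $x(a,s)$. A choice of child $a$ at position $(i,s)$ has a cell $x(i,s,a)$ in the table of the pair $(i,a)$. This is a *call cell* if $a$ is composite and a *step cell* otherwise. Leaf cells and step cells together are the *primitive cells*. There are $n$ cells in all, and $n_0$ of them are primitive.

When a child $a$ of $i$ ends in $s'$, its *outcome* records $\tilde R_a(s')$ and whether $s'$ is terminal for $i$. It also records $\tilde R_i(s')$ if so, and $\chi_i(s')$ if not.

**Definition 4.** The abstraction is *safe* if the following hold at all active positions.

1. $\chi_i(s)$ determines $A_i(s)$. For each $a\in A_i(s)$, it determines $x(i,s,a)$, together with $\chi_a(s)$ if $a$ is composite and $x(a,s)$ if $a$ is primitive.
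2. The leaf cell $x(a,s)$ determines the expected reward of $a$.
3. Under each abstract policy, the cell $x(i,s,a)$ determines the distribution of the outcome.

These are the properties that Dietterich's five conditions are designed to supply. Max Node Irrelevance and Result Distribution Irrelevance correspond to items 1 and 3, and Leaf Irrelevance to item 2. Termination corresponds to merging choices with a fixed outcome into one cell. Shielding corresponds to our restriction to positions that can occur.

Given a table $\theta$, let $V(a,s)=\theta(x(a,s))$ for primitive $a$. Let $V(i,s)=\tilde R_i(s)$ at terminal states, and otherwise let

$$V(i,s)=\max_{a\in A_i(s)}\bigl[V(a,s)+\theta(x(i,s,a))\bigr].\tag{6}$$

The *greedy policy* chooses a maximizing child and breaks ties in a fixed order. By item 1, $V(i,s)$ depends only on $\chi_i(s)$ at active positions, so the greedy policy is abstract. In contrast to MAXQ-Q, the value that a child passes up includes its pseudo-reward. The parent's cell subtracts it again.

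A choice of $a$ at $(i,s)$ that ends in $s'$ *visits* the cell $x(i,s,a)$ with *target* $y=V(i,s')-\tilde R_a(s')$. If $a$ is primitive, the choice also visits the leaf cell with target $y=r$.

**Lemma 2.** *Along every run of $i$ from $s$ under the greedy policy,*

$$V(i,s)=(\text{total reward})+\tilde R_i(\text{exit})+\sum_{\text{visits}}[\theta(x)-y].$$

**Proof:** This is immediate at terminal states. Otherwise, if the greedy child $a$ ends in $s'$, then

$$V(i,s)=[V(a,s)-\tilde R_a(s')]+[\theta(x(i,s,a))-y]+V(i,s').$$

Apply induction to $(i,s')$, and also to $(a,s)$ if $a$ is composite. If $a$ is primitive, use $V(a,s)=r+[\theta(x(a,s))-r]$. **Q.E.D.**

From now on, the abstraction is safe, the pseudo-rewards are $\delta$-accurate, and $\lambda\ge\delta$. Let $R$ bound the absolute value of every pseudo-reward and of the reward collected over any stretch of a run. Put $B=2R+\lambda m$. Take $X(a,s)$ to be the set of exits that are possible under abstract policies, and write $G=G_\lambda$.

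**Lemma 3.** *There is a table $\theta^\circ$ whose value function is $G$, namely*

$$\theta^\circ(x)=\begin{cases}E\,[r]&\text{at leaf cells},\\ E\,[G(i,s')]&\text{at step cells},\\ \lambda+\min_{s'\in X(a,s)}[G(i,s')-\tilde R_a(s')]&\text{at call cells}.\end{cases}$$

*Moreover, $|G|\le B$ and $|\theta^\circ|\le2B$.*

**Proof:** By item 3, a step cell determines the distribution of its outcome, and a call cell determines the set of outcomes that arise from $X(a,s)$.

Consider two active positions of $i$ with the same value of $\chi_i$, and induct on the larger of their two induction measures. By item 1 they have the same children and the same cells. By items 2 and 3 and the inductive hypothesis, the corresponding terms of (4) are equal. Hence $G(i,s)$ depends only on $\chi_i(s)$, and an outcome determines $G(i,s')-\tilde R_a(s')$. It follows that $\theta^\circ$ is well defined and that (6) reduces to (4).

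Now apply Lemma 2 to $\theta^\circ$. The term $\theta^\circ(x)-y$ has conditional mean zero at primitive cells. At call cells it is at most $\lambda$, because the greedy policy is abstract. Taking expectations gives $G\le2R+\lambda m$. Lemma 1 gives $G\ge-2R-\delta\ge-B$. The bound on $\theta^\circ$ follows. **Q.E.D.**

### 4.2 The MAXQ-B Algorithm

Table 1 gives the algorithm. It takes a bonus $\lambda$, a tolerance $\varepsilon\in(0,1]$, and a number of episodes $T$, and it uses

$$\rho=\frac{\varepsilon}{4H},\qquad \iota=\ln(2nH^2T^3),\qquad b(\ell)=B\sqrt{2\iota/\ell}.$$

When it computes a target, it clips $V(i,s')$ to $[-B,B]$. Only the size and the sum of each batch need to be kept, so it stores $O(n)$ numbers between episodes.

**Table 1: The MAXQ-B learning algorithm.**

```
1  θ(x) := 2B for every cell x
2  N(x) := 0 and batch(x) := empty for every primitive cell x
3  for k := 1 to T do
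4      run one episode with the greedy policy of θ,
           recording the target y of every visit
5      for each visit to a call cell x do
6          θ(x) := min{θ(x), y + λ}
7      for each visit to a primitive cell x do add y to batch(x)
8      for each primitive cell x whose batch has size ℓ ≥ max{1, ρN(x)} do
9          θ(x) := min{θ(x), mean(batch(x)) + b(ℓ)}
10         N(x) := N(x) + ℓ;  batch(x) := empty
```

The treatment of primitive cells follows optimistic Q learning (Jin, Allen-Zhu, Bubeck, & Jordan, 2018), with the geometrically growing batches of Zhang, Zhou, and Ji (2020). Dong, Van Roy, and Zhou (2019) add a misspecification allowance to the optimism of a flat learner. The new elements are the guarded values, the update in line 6, and an analysis in which errors do not compound across levels.

**Theorem 2.** *Let the abstraction be safe, let the pseudo-rewards be $\delta$-accurate, and let $\lambda\ge\delta$. If MAXQ-B uses policy $\pi_k$ from start state $s_k$ in episode $k$, then*

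$$E\sum_{k=1}^T\bigl[V^*(s_k)-V^{\pi_k}(s_k)\bigr]\le(1+\varepsilon)\lambda mT+14BH\iota\sqrt{\frac{n_0T}{\varepsilon}}+Bn\left(\frac{22H^2\iota}{\varepsilon}+7m\right).$$

**Proof:** Let $\theta_k$ and $V_k$ be the table and value function used in episode $k$. For a primitive cell $x$, let $\mu_k(x)$ be the conditional mean of its target in that episode. By Definition 4, this mean is the same at every visit. The table never increases, so neither do $V_k$ and $\mu_k$.

*Concentration.* Number the visits to each primitive cell in order. There are at most $HT$ of them, and their targets lie in $[-B,B]$. Fix a cell and a block of $\ell$ consecutive visit numbers. By the Azuma–Hoeffding inequality, the probability that these visits occur and that the average of $y-\mu$ over them exceeds $b(\ell)$ in absolute value is at most $2e^{-\iota}$.

Let $I_k$ indicate that no such deviation occurs before episode $k$. There are at most $n(HT)^2$ blocks, so $\Pr(I_k=0)\le1/T$.

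*Optimism.* We claim that if $I_k=1$, then

$$\theta_k\ge\theta^\circ\ \text{ at all cells},\qquad\theta_k\ge\mu_k\ge\theta^\circ\ \text{ at primitive cells}.\tag{7}$$

We use induction on $k$. Whenever $\theta_j\ge\theta^\circ$, we have $V_j\ge G$. This survives clipping because $G\le B$, and so $\mu_j\ge\theta^\circ$.

The initial value $2B$ is at least $\theta^\circ(x)$ and at least $\mu_k(x)$. A value $y+\lambda$ offered in line 6 is at least $G(i,s')-\tilde R_a(s')+\lambda$. This is at least $\theta^\circ(x)$, because the policy is abstract and hence $s'\in X(a,s)$. A value offered in line 9 is at least an average of earlier means $\mu_j(x)$, each of which is at least $\theta^\circ(x)$ and at least $\mu_k(x)$. This proves (7).

*Reduction to residuals.* Define the following sums over the visits in episode $k$:

$$Z_k=\sum_{\text{primitive}}[\theta_k(x)-\mu_k(x)]+\sum_{\text{call}}[\theta_k(x)-y-\lambda]^+,\qquad F_k=\sum_{\text{primitive}}[\mu_k(x)-\theta^\circ(x)].$$

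Suppose that $I_k=1$. All terms of both sums are nonnegative by (7). Since $V_k\ge-B$, clipping can only lower a target, so Lemma 2 holds with "$\le$" for the clipped targets.

Take any moment at which $i$ has control in state $s$, and condition on the history $\mathcal H$ up to that moment. Lemma 2 gives

$$V_k(i,s)\le E[\text{reward until }i\text{ ends}+\tilde R_i(\text{exit})\mid\mathcal H]+\lambda m+E[Z_k\mid\mathcal H].\tag{8}$$

We use (8) twice. At the root, $V^*(s_k)\le G(0,s_k)\le V_k(0,s_k)$. The loss in any episode is at most $2R\le B$. With $z=\sum_kE[I_kZ_k]$, we therefore have

$$\text{expected regret}\le\lambda mT+z+B.\tag{9}$$

At an arbitrary position, the first term on the right of (8) is at most $U(i,s)$, which is at most $G(i,s)+\delta$ by Lemma 1. Hence

$$V_k(i,s)-G(i,s)\le2\lambda m+E[Z_k\mid\mathcal H].$$

Leaf cells contribute zero to $F_k$. A step cell contributes at most the conditional mean of $V_k(i,s')-G(i,s')$ at the position just after the step. There are at most $H$ steps, so

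$$\sum_kE[I_kF_k]\le H(2\lambda mT+z).\tag{10}$$

*Summing the residuals.* The episodes with $I_k=1$ form an initial segment, and we restrict attention to them.

At a call cell, each term $[\theta_k(x)-y-\lambda]^+$ is at most $\theta_k(x)-\theta_{k+1}(x)$. The cell has at most $m$ visits per episode, and its entry stays in $[-2B,2B]$. The call cells therefore contribute at most $4Bmn$ to $\sum_kI_kZ_k$.

Now fix a primitive cell. Let $\ell_1,\dots,\ell_q$ be the sizes of the batches closed before the last episode of the segment. Treat the remaining visits in the segment as batch $q+1$. Write $N_j=\ell_1+\dots+\ell_j$. Line 8 implies that $\ell_1\le H$, and that for $j\le q$,

$$\ell_j\ge\rho N_{j-1},\qquad\ell_{j+1}\le\rho N_j+H\le(1+\rho)\ell_j+H.$$

In particular, $(1+\rho)^{q-1}\le HT$. Since $\rho\le1/4$, this gives $q+1\le2+2\ln(HT)/\rho\le\iota/\rho$.

Let $f_j\ge0$ be the sum of $\mu-\theta^\circ$ over batch $j$. During batch $j+1$, line 9 ensures that

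$$\theta(x)-\theta^\circ(x)\le f_j/\ell_j+2b(\ell_j).$$

The same difference is always at most $4B$. Its sum over batch $j+1$ is therefore at most $(1+\rho)[f_j+2\ell_jb(\ell_j)]+4BH$, and its sum over batch 1 is at most $4BH$. Subtracting $\sum_jf_j$ gives

$$\sum_{\text{visits to }x}[\theta(x)-\mu(x)]\le\rho\sum_jf_j+\tfrac52\sum_{j\le q}\ell_jb(\ell_j)+\frac{4BH\iota}{\rho}.$$

Over all primitive cells, there are at most $n_0\iota/\rho$ batches, of total size at most $2HT$. By the Cauchy–Schwarz inequality, the terms $\ell_jb(\ell_j)$ sum to at most $2B\iota\sqrt{n_0HT/\rho}$. Substituting for $\rho$, we obtain

$$\sum_kI_kZ_k\le\rho\sum_kI_kF_k+D,\qquad D=10BH\iota\sqrt{\frac{n_0T}{\varepsilon}}+\frac{16BH^2n\iota}{\varepsilon}+4Bmn.$$

Taking expectations and using (10) gives $z\le\frac\varepsilon4(2\lambda mT+z)+D$. Hence $z\le\varepsilon\lambda mT+\frac43D$, and the theorem follows from (9). **Q.E.D.**

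The depth does not appear in this bound except through the number of calls. The call cells do not enter the $\sqrt T$ term except through a logarithm. When the guesses are correct, we may take $\lambda=0$, and the regret against the hierarchically optimal policy grows as $\sqrt{n_0T}$ up to logarithms.

If the goal is only to find a good policy, then $\delta$ need not be known.

**Corollary 1.** *For $0<\alpha\le R$, there is an algorithm that is not told $\delta$, uses $\tilde O(nR^2H^2/\alpha^2+nRm/\alpha)$ episodes, and returns an abstract hierarchical policy whose expected loss under $P_0$ is at most $4\delta m+\alpha$.*

**Proof:** Run a separate trial of MAXQ-B, with $\varepsilon=1$ and $T$ episodes, for each $\lambda=R/m,\,R/(2m),\,R/(4m),\dots$, down to the first value that is at most $\alpha/(4m)$. There are $L=O(\log(2R/\alpha))$ trials, and each has $B\le3R$. Select the trial with the highest average return, and output the policy of a uniformly random episode from it.

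If $\delta>R/(2m)$, every policy meets the bound. Otherwise, some trial has $\delta\le\lambda\le\max\{2\delta,\alpha/(4m)\}$. For $T$ of the stated order, Theorem 2 bounds its expected average loss by $4\delta m+3\alpha/4$.

In each trial, the average return differs from the average value of the policies used by a martingale average of variance at most $R^2/T$. The selection therefore costs at most $2R\sqrt{L/T}\le\alpha/4$ in expectation. **Q.E.D.**

### 4.3 A Lower Bound for All Learning Algorithms

A learner might hope to remove the term $\delta m$ by correcting the guesses from experience. The next theorem shows that this can take exponentially long, even with a single subtask. It uses the familiar device of a hidden action sequence (e.g., Krishnamurthy, Agarwal, & Langford, 2016).

**Theorem 3.** *For all $m,w\ge1$ and $\delta>0$, there are $2^w$ deterministic MDPs that share a task graph with $d=1$, zero pseudo-rewards that are $\delta$-accurate, and a safe abstraction, with $n=2w+2m+4$ and $H=m(w+1)$. On a uniformly random member of this family, every learning algorithm has expected loss at least $(1-km2^{-w})\,\delta m$ in episode $k$.*

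**Proof:** Each MDP has a secret string of $w$ bits, and an episode has $m$ rounds. In each round the root calls $\mathsf{Dial}$, which types $w$ bits at no cost. The state records the round, the bits typed so far, and a flag. The last bit sets the flag according to whether the string equals the secret, erases the string, and terminates $\mathsf{Dial}$. The root then executes $\mathsf{Pay}$, which costs $\delta$ unless the string matched, clears the flag, and ends the round.

Typing the secret has value zero. The exits of $\mathsf{Dial}$ are therefore worth $0$ and $-\delta$, and zero pseudo-rewards are $\delta$-accurate.

Let $\mathsf{Dial}$ see only the number of bits typed, which requires $2w$ cells. Let the root see the round, the flag, and whether it must dial or pay. It needs two cells per round. The leaves need one cell for each bit and two for $\mathsf{Pay}$. This abstraction satisfies Definition 4.

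Fix the learner's internal randomness. Until the first match, its observations do not depend on the secret, so it tries a fixed list of strings. The secret is among the first $km$ of them with probability at most $km2^{-w}$. If it is not, episode $k$ costs $\delta m$. **Q.E.D.**

Thus no bound of the form $c\,\delta mT+\mathrm{poly}(n,H,R)\sqrt T$ can hold with $c<1$. With $\lambda=\delta$, Theorem 2 attains every $c>1$, up to logarithmic factors in the second term. The dependence on $\sqrt{n_0T}$ is also necessary, because multi-armed bandits are a special case (Auer, Cesa-Bianchi, Freund, & Schapire, 2002).

## 5 Discussion: Exactness versus Robustness

The call bonus has a drawback. If the guesses happen to be correct, recursive optimality loses nothing, whereas the bonus can lose $\lambda m$. It would be preferable to have a method that is exact for correct guesses and degrades gently for incorrect ones.

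Call a deterministic method *bottom-up* if it chooses each $\pi_i$ by examining only the problem that node $i$ faces. This problem consists of the states of $i$, its pseudo-reward, and the distribution of the complete run of each available child under the policy already chosen for that child. Recursive optimality and $\lambda$-optimality, with a fixed rule for ties, are both bottom-up.

**Theorem 4.** *Let $0<\eta\le\delta$. Suppose that a bottom-up method loses less than $\eta$ on every problem with $0$-accurate pseudo-rewards. Then it loses $(\delta-\eta)\Phi(m,d)$ on the search domain with costs (2), whose pseudo-rewards are $\delta$-accurate.*

**Proof:** We show by induction on $h$ that the method makes $\mathsf{Search}_h$ quit in every state $\mathsf{Start}(h,t)$.

Construct a second problem in which the root calls $\mathsf{Search}_h$ once, from $\mathsf{Start}(h,t)$, and then ends the episode at no cost. If $h\ge1$, allow $\mathsf{Search}_{h-1}$ only to quit. Calls to $\mathsf{Search}_{h-1}$ now have a single exit, and both exits of $\mathsf{Search}_h$ are worth zero. The pseudo-rewards of this second problem are therefore $0$-accurate.

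In the second problem, persisting loses exactly $\eta$, so the method must quit. By the inductive hypothesis, $\mathsf{Search}_h$ faces the same problem in the original domain, so it quits there too. The loss was computed in Section 3.1. **Q.E.D.**

A subtask cannot tell whether a child is expensive because its job is hard or because its pseudo-reward is wrong. Exactness requires it to assume the first explanation, and robustness requires it to allow for the second. Corollary 1 escapes this tradeoff by letting one number, the value of $\lambda$, be chosen at the root.

The sign of the correction also deserves comment. Harb, Bacon, Klissarov, and Precup (2018) charge a deliberation cost for each change of option, in order to encourage long options. A charge on calls corresponds to $\lambda<0$ in Theorem 1, where it can lose $|\lambda|\,\Phi(m,d)$ even when every guess is correct. This is mild with one layer of options, but it argues against carrying the charge into deep hierarchies unchanged.

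In the other direction, Gandhi, Chakraborty, Wang, Kumar, and Neubig (2026) train recursive language-model agents with a delegation bonus. Theirs depends on the success rate of the children and serves as a training signal. Ours is a fixed payment per call, and its size is set by the inaccuracy of the local objectives.

## 6 Concluding Remarks

This paper has determined what a nearly correct pseudo-reward is worth. Under recursive optimality, an error of $\delta$ can cost $\delta\sum_{j=1}^d\binom mj$. With a call bonus it costs at most $\delta m$, and no efficient learner can guarantee less. MAXQ-B approaches this limit online, at a cost governed by the size of the abstract tables. The benefits of context-free subtasks can therefore be obtained without recursive optimality and without its exponential sensitivity to the guesses.

Our results concern the worst case, and we have not measured the amplification in practical hierarchies. The upper bounds assume undiscounted runs of bounded length, which is stronger than assuming that all policies are proper. We have not optimized the powers of $H$ in Theorem 2, and its online guarantee requires an upper bound on $\delta$.
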